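\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erfc}{erfc}

\title{Non-uniqueness and Opposite Treatment Outcomes for a Chemotherapy Model with Density-Dependent Diffusion\\ and a Sharp Tumor Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the chemotherapy model of Morgan, Tang and Yin when the diffusion coefficients of normal and tumor cells depend on both cell densities. The system is uniformly parabolic and has no cross-diffusion terms. We prove that for an open and dense set of diffusion laws, every initial tumor with a sharp $C^1$ margin generates several global bounded weak solutions, and a continuum of them in dimension two or higher. Density holds in the uniform norm and in every H\"older norm of exponent less than one, and fails in the Lipschitz norm. The set contains explicit decreasing rational laws which describe contact inhibition. We then show that, for suitable laws and parameters, the outcome of the treatment is undetermined: with the same initial data and the same drug injection, the tumor is eliminated in one solution and persists for all time in another.
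\end{abstract}

\section{Introduction}\label{sec1}

A model of chemotherapy is meant to predict what a given dosage does to a given tumor. De Pillis and Radunskaya \cite{DR03} studied this question for ordinary differential equations describing normal cells $N$, tumor cells $T$, immune cells $I$ and a drug $U$. Diffusion was included in \cite{ASR17,Yin22}. Morgan, Tang and Yin \cite{MTY24} let the drug enter through the surface of the tissue and considered, for $Z=(N,T,I,U)$, the system
\begin{equation}\label{own}
\partial_tZ_i=\nabla\cdot(d_i(x,t,Z_i)\nabla Z_i)+F_i(Z),\qquad i=1,\dots,4.
\end{equation}
Their Theorem 2.3 gives a global weak solution for bounded initial data, unique if the coefficients are H\"older continuous in $(x,t)$. Their optimal dosage problem is built on the resulting solution map.

\medskip
In a crowded tissue, the motility of one type of cell also depends on the other types. In the Gatenby--Gawlinski model \cite{GG96}, for instance, the tumor diffusivity is proportional to $1-N$. This leads to
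\begin{equation}\label{all}
\partial_tZ_i=\nabla\cdot(d_i(x,t,Z)\nabla Z_i)+F_i(Z),\qquad i=1,\dots,4.
\end{equation}
A footnote in Section 2 of \cite{MTY24} states that the results of that paper extend to \eqref{all}. This is natural to expect. The diffusion matrix is diagonal, each equation has a maximum principle, and for smooth coefficients every bounded weak solution is smooth in the interior at positive times.

\medskip
Uniqueness for quasilinear parabolic systems is known for sufficiently regular data \cite{Ama93}, in perturbative settings with rough data \cite{KL15}, and under special structure conditions \cite{CJ18}. Scalar equations with uniformly continuous data are treated in \cite{AB26}. For step data, Mielke and Schindler \cite{MS23} proved uniqueness of the self-similar profile of $u_t=(A(u))_{xx}$ under monotonicity assumptions on $A$. In the opposite direction, systems with a full diffusion matrix can form singularities \cite{SJ95}. The closest non-uniqueness results concern segregated data for degenerate cross-diffusion systems. They are due to Galiano, Shmarev and Velasco \cite{GSV15}, to Carrillo, J\"ungel, Skrzeczkowski and Yao \cite{CJSY26}, and to Elbar and Parker \cite{EP26}. These works use sharp interfaces which survive because the system is not parabolic, and it is noted in \cite{EP26} that the technique is not expected to apply when there is self-diffusion. We know of no earlier example for a uniformly parabolic diagonal system of the form \eqref{all} with smooth coefficients.

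\medskip
In this paper we show that uniqueness does not extend from \eqref{own} to \eqref{all}. We take $T_0=\one_\omega$ and $N_0=1-\one_\omega$, where the tumor region $\omega$ has a $C^1$ boundary. For an open and dense set of laws $(d_1,d_2)=D(N,T)$, in any norm $C^\beta$ with $0\le\beta<1$, the margin $\partial\omega$ can start to move in two different ways. Moreover, one can prescribe any two disjoint open parts of the margin on which the first and the second occur (Theorem \ref{thm:generic}). This holds for all reaction parameters and drug injections, and it survives uniformly small perturbations of the coefficients and the data. The restriction $\beta<1$ is necessary (Proposition \ref{prop:unique}).

\medskip
The phenomenon has a simple mechanism when the two cell types inhibit each other's motion (Theorem \ref{thm:contact}). If the normal tissue stays packed, it holds the tumor back, and the tumor density at the margin is high enough to immobilize the normal cells. If the normal tissue loosens, the tumor spreads, and its density at the margin is low enough to let the normal cells move. Both alternatives are self-consistent. For suitable laws and parameters we follow them for all time: a treatment of finite duration cures the spreading tumor, while no injection below the given maximal rate cures the enclosed one (Theorem \ref{thm:fate}).

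\medskip
The idea of deriving non-uniqueness from several self-similar solutions is known from the Navier--Stokes equations \cite{JS15} and the harmonic map flow \cite{GGM17}. Our way of transferring them to a curved margin uses no spectral information. We change the coefficients near the margin, solve the changed problem, and prove that its solution never takes a value at which the change matters.

\medskip
Section \ref{sec2} describes the model. Subsection \ref{sec21} contains the existence result and the transfer principle, and Subsections \ref{sec22} and \ref{sec23} treat generic laws and contact inhibition. The treatment is studied in Section \ref{sec3}, and Section \ref{sec4} concludes. Two linear estimates are proved in Appendix \ref{app}.

\section{The Model with Density-Dependent Diffusion}\label{sec2}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded domain with $C^2$ boundary $S$ and outward normal $\nu$. We consider \eqref{all} in $\Omega\times(0,\infty)$ with the reaction terms of \cite{MTY24},
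\begin{equation}\label{F}
\begin{aligned}
F_1&=r_1N(1-b_1N)-c_4TN-a_3(1-e^{-U})N,\\
F_2&=r_2T(1-b_2T)-c_2IT-c_3TN-a_2(1-e^{-U})T,\\
F_3&=r_3I(1-b_3I)+s+\frac{\rho IT}{\alpha+T}-c_1IT-k_1I-a_1(1-e^{-U})I,\\
F_4&=-k_2U,
\end{aligned}
\end{equation}
and with the conditions
\begin{equation}\label{BC}
Z(\cdot,0)=Z_0\ \text{ in }\Omega,\qquad \nabla_\nu N=\nabla_\nu T=\nabla_\nu I=0,\quad d_4\nabla_\nu U=vH(N-a_0)\ \text{ on }S.
\end{equation}
We write $\R_+=[0,\infty)$ and $W=(N,T)$. A \emph{diffusion law} is a bounded Lipschitz map $D=(D_1,D_2):\R_+^2\to\R^2$ with $\inf D_i>0$. The set of these laws is denoted by $\mathcal D$.

\subsection{Global Existence and a Transfer Principle}\label{sec21}

We work under the following conditions.
\begin{enumerate}[label=(\textbf{H\arabic*}),ref=\textbf{H\arabic*}]
\item\label{H1} The functions $d_i(x,t,Z)$ are measurable in $(x,t)$, continuous in $Z$, and lie between two positive constants.
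\item\label{H2} All parameters in \eqref{F}, and $a_0$, are positive constants. The function $H\in C^1(\R)$ is non-decreasing, with $H=0$ on $(-\infty,0]$ and $H=1$ on $[\delta,\infty)$. The injection rate $v$ is \emph{admissible}: it is measurable and $0\le v\le\mathcal A_0$, where $\mathcal A_0>0$ is fixed.
\item\label{H3} The initial data $Z_0$ are non-negative and bounded.
\item\label{H4} The set $\omega\Subset\Omega$ is non-empty, open and of class $C^1$.
\end{enumerate}
We put $\Gamma=\partial\omega$ and let $\phi$ be the signed distance to $\Gamma$, negative in $\omega$.

\begin{definition}
A global weak solution of \eqref{all}--\eqref{BC} is a non-negative $Z$ such that, for every $\tilde t>0$,
\[
Z_i\in L^\infty(\Omega\times(0,\tilde t))\cap L^2(0,\tilde t;H^1(\Omega)),\qquad \partial_tZ_i\in L^2(0,\tilde t;H^1(\Omega)^*),
\]
$Z(\cdot,0)=Z_0$, and the equations and boundary conditions hold when tested with functions in $L^2(0,\tilde t;H^1(\Omega))$.
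\end{definition}

This is the class used in \cite{MTY24}. We shall use three standard facts about bounded weak solutions of
\begin{equation}\label{lin}
u_t=\nabla\cdot(a(x,t)\nabla u)+f,
\end{equation}
where $f$ is bounded and $a$ is measurable and lies between two positive constants (see \cite{LSU68,Lie96,Mos64}). Solutions on $\R^n$ are always bounded and of locally finite energy up to $t=0$.

\begin{enumerate}[label=(L\arabic*),ref=L\arabic*]
\item\label{L1} The De Giorgi--Nash--Moser estimates hold. In particular, solutions are locally H\"older continuous for $t>0$. If $f=0$, $0\le u\le1$, and $u(\cdot,0)$ is constant on a ball $B_{Y\sqrt t}(x)$ inside the domain, then $|u(x,t)-u(x,0)|\to0$ as $Y\to\infty$, at a rate depending only on $n$ and the bounds on $a$. If $f=0$ and $u\ge0$, Harnack's inequality holds. For the Neumann problem it gives $u(x,t)\ge c\int_\Omega u(\cdot,0)$ for $t\ge t_0>0$, with $c$ depending on $\Omega$, $t_0$ and the bounds on $a$.
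\item\label{L2} The comparison principle holds, also in sets of the form $\{\phi>y\sqrt t\}$ and $\{\phi<y\sqrt t\}$. It holds on $\R^n$ with $\phi=x_1$, as one sees by inserting the weight $e^{-|x|}$ in the energy estimate.
\item\label{L3} Let $u_j$ be uniformly bounded solutions on cylinders which exhaust $\R^n\times(0,1]$. Suppose that the $a_j$ have common positive bounds, $f_j\to0$ uniformly, and the initial data converge in $L^2_{\rm loc}$. By \eqref{L1} and the energy estimate, a subsequence converges locally uniformly in $\R^n\times(0,1]$, and its gradients converge weakly in $L^2(B_R\times(0,1))$ for all $R$. If $a_j\to a$ a.e., the limit solves \eqref{lin} with $f=0$ and the limiting data.
\end{enumerate}

\begin{lemma}\label{lem:exist}
Under \eqref{H1}--\eqref{H3} there is a global weak solution. For every such solution, $N$, $T$ and $I$ are bounded on $\Omega\times(0,\infty)$ by a constant which does not depend on $v$, on the coefficients $d_i$, or on the parameters $a_i$, $c_i$.
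\end{lemma}

\begin{proof}
Apart from the term $s$, we have $F_i=Z_iG_i(Z)$ with $G_i$ continuous and bounded above on $\R_+^4$. Given a bounded $\bar Z\ge0$ on $\Omega\times(0,1)$, solve the linear equations with coefficients $d_i(x,t,\bar Z)$ and $G_i(\bar Z)$, using the new $N$ in the boundary condition for $U$. The solution satisfies $0\le Z_i\le C$ with $C$ independent of $\bar Z$. For $U$ this is the $L^\infty$ estimate for a bounded boundary flux (cf.\ \cite[Lemma 2.2]{MTY24}).

On the set $\{0\le\bar Z_i\le C\}\subset L^2$, the map $\bar Z\mapsto Z$ is compact by the Aubin--Lions lemma. It is continuous by dominated convergence, uniqueness for the linear problems, and the inequality
\begin{equation}\label{trace}
\|u\|_{L^2(S)}^2\le C\|u\|_{L^2(\Omega)}\|u\|_{H^1(\Omega)}.
\end{equation}
Schauder's theorem gives a solution on $(0,1)$, and we repeat this on successive unit intervals. The bounds follow from the logistic terms by comparison with constants.
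\end{proof}

If the $d_i$ are smooth, then \eqref{L1} and Schauder estimates show that every weak solution is smooth in $\Omega\times(0,\infty)$.

\medskip
At small scales the margin is a plane separating the states $E^-=(0,1)$ and $E^+=(1,0)$. Given $D,\widehat D\in\mathcal D$ and a bounded open interval $J\ni0$, we consider the \emph{planar problem}
\begin{equation}\label{planar}
\begin{cases}
\partial_tW_i=\nabla\cdot\Big(\big[D_i(W)+\one_J(x_1/\sqrt t)\,(\widehat D_i-D_i)(W)\big]\nabla W_i\Big)&\text{in }\R^n\times(0,1],\ i=1,2,\\
W(x,0)=E^\pm&\text{for }\pm x_1>0.
\end{cases}
\end{equation}
Its solutions take values in $[0,1]^2$. The problem is invariant under translations parallel to $\{x_1=0\}$ and under $W\mapsto W(rx,r^2t)$ for $0<r\le1$.

\begin{definition}\label{def:type}
A margin type for $D$ is a quadruple $(\widehat D,J,\mathcal O,\mathcal V)$, with $\mathcal O,\mathcal V$ relatively open in $\R_+^2$, such that $\widehat D=D$ on $\mathcal O$ and every solution of \eqref{planar} satisfies
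\[
W(x,1)\in\mathcal O\ \text{ whenever }x_1\in\overline J,\qquad W(0,1)\in\mathcal V.
\]
We denote by $\mathcal N$ the set of laws which have two margin types $(\widehat D^k,J_k,\mathcal O_k,\mathcal V_k)$, $k=1,2$, with $\mathcal V_1\cap\mathcal V_2=\emptyset$.
\end{definition}

The set $\mathcal N$ depends only on $n$. The next proposition transfers margin types to the full problem.

\begin{proposition}\label{prop:transfer}
Assume \eqref{H1}--\eqref{H4} and let $D\in\mathcal N$. There is $\kappa>0$, depending only on $D$, $\Omega$, $\omega$, the parameters and $\|I_0\|_\infty$, with the following property. Suppose that
\begin{equation}\label{close}
\sup_{x,t,Z}|d_i(x,t,Z)-D_i(N,T)|\le\kappa\quad(i=1,2),\qquad \|N_0-\one_{\Omega\setminus\omega}\|_\infty+\|T_0-\one_\omega\|_\infty\le\kappa.
\end{equation}
Then for any disjoint relatively open sets $\Gamma_1,\Gamma_2\subset\Gamma$ there is a global weak solution such that, for $k=1,2$ and each $\xi\in\Gamma_k$,
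\begin{equation}\label{pattern}
W(\xi,t)\in\mathcal V_k\quad\text{for all sufficiently small }t>0.
\end{equation}
\end{proposition}

\begin{proof}
Choose $R$ with $J_1,J_2\subset(-R,R)$. With the convention $\dist(\xi,\emptyset)=\infty$, set
\begin{align*}
\mathcal C_k&=\big\{(\xi,t)\in\Gamma_k\times(0,\kappa^2):\ \sqrt t<\kappa\dist(\xi,\Gamma\setminus\Gamma_k)\big\},\\
\mathcal G_k&=\big\{(x,t):\ \phi(x)/\sqrt t\in J_k,\ \text{and }|x-\xi|<R\sqrt t\text{ for some }(\xi,t)\in\mathcal C_k\big\}.
\end{align*}
If $2R\kappa<1$, the sets $\mathcal G_1$ and $\mathcal G_2$ are disjoint. Replace $d_1,d_2$ by
\[
\widehat d_i=d_i+\sum_{k=1}^2\one_{\mathcal G_k}(x,t)\,(\widehat D^k_i-D_i)(N,T).
\]
For small $\kappa$ these coefficients satisfy \eqref{H1} with bounds independent of $\kappa$. Lemma \ref{lem:exist} gives a solution of the changed problem. We claim that, for small $\kappa$, every such solution satisfies
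\begin{equation}\label{claim}
W\in\mathcal O_k\ \text{ on }\mathcal G_k,\qquad W\in\mathcal V_k\ \text{ on }\mathcal C_k\qquad(k=1,2).
\end{equation}
The first inclusion gives $\widehat d_i=d_i$ along the solution, so it solves the original problem. The second gives \eqref{pattern}.

Suppose that \eqref{claim} fails for a sequence $\kappa_j\to0$, with corresponding coefficients, data, injection rates and sets $\Gamma_1,\Gamma_2$. We may assume that it fails for $k=1$. The failure occurs at a point $(x_j,t_j)$ with $|x_j-\xi_j|<R\sqrt{t_j}$ for some $(\xi_j,t_j)\in\mathcal C_1$. We take $x_j=\xi_j$ if the second inclusion fails. Move $\xi_j$ to the origin, turn the outer normal of $\omega$ at $\xi_j$ to $e_1$, and divide lengths by $\sqrt{t_j}$ and times by $t_j$.

Since $t_j\to0$ and $\Gamma$ is compact and $C^1$, the rescaled signed distances converge locally uniformly to $x_1$. The initial data converge in $L^2_{\rm loc}$ to those of \eqref{planar}. The rescaled reaction terms $t_jF_1$ and $t_jF_2$ tend to zero uniformly by Lemma \ref{lem:exist}.

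In the new variables, $\dist(0,\Gamma\setminus\Gamma_1)>1/\kappa_j$. Hence $\mathcal G_2$ eventually misses every bounded subset of $\R^n\times(0,1]$. Fix $(x,t)$ with $0<t<1$. If $x_1/\sqrt t\notin\overline{J_1}$, then $(x,t)\notin\mathcal G_1$ for large $j$. If $x_1/\sqrt t\in J_1$, let $\xi$ be a point of $\Gamma$ nearest to $x$. For large $j$ we have $|x-\xi|<R\sqrt t$ and
\[
\dist(\xi,\Gamma\setminus\Gamma_1)\ge\frac1{\kappa_j}-2|x|>\frac{\sqrt t}{\kappa_j},
\]
so $(x,t)\in\mathcal G_1$. Thus $\one_{\mathcal G_1}\to\one_{J_1}(x_1/\sqrt t)$ a.e. By \eqref{L3}, a subsequence of the rescaled solutions converges, locally uniformly up to $t=1$, to a solution of \eqref{planar} for the first margin type. Since $\mathcal O_1$ and $\mathcal V_1$ are open, this solution violates Definition \ref{def:type}. This contradiction proves \eqref{claim}.
\end{proof}

\subsection{Generic Non-uniqueness}\label{sec22}

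We now state the main result of this section. The $C^0$ norm is the uniform norm.

\begin{theorem}\label{thm:generic}
Let $n\ge1$ and $0\le\beta<1$. In the $C^\beta$ norm, $\mathcal N$ is open in $\mathcal D$, and the smooth laws in $\mathcal N$ are dense in $\mathcal D$.

If $D\in\mathcal N$ and \eqref{H1}--\eqref{H4}, \eqref{close} hold, then every choice of $\Gamma_1,\Gamma_2$ in \eqref{pattern} is realized. In particular, \eqref{all}--\eqref{BC} has at least four global weak solutions if $n=1$, and a continuum of them if $n\ge2$, no two of which agree on an initial time interval.
\end{theorem}

\begin{proof}
The second part follows from Proposition \ref{prop:transfer}. If $n=1$, we assign either type to each of the at least two points of $\Gamma$. If $n\ge2$, the projection of $\Gamma$ on the first axis contains an interval. For $r$ in this interval we take $\Gamma_1=\Gamma\cap\{x_1<r\}$ and $\Gamma_2=\Gamma\cap\{x_1>r\}$.

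Let $(\widehat D,J,\mathcal O,\mathcal V)$ be a margin type for $D$, and let $D^j\to D$ uniformly. Then $(\widehat D+D^j-D,J,\mathcal O,\mathcal V)$ is a margin type for $D^j$ when $j$ is large. Otherwise, translation and \eqref{L3} would produce a solution of \eqref{planar} which violates Definition \ref{def:type}. Hence $\mathcal N$ is open. We prove density in four steps.

\medskip
\noindent\emph{Step 1: one profile.} Uniform convergence with bounded Lipschitz constants implies convergence in $C^\beta$. We may therefore assume that $D$ is smooth, is constant near $E^-$ and near $E^+$, and satisfies $D_1(E^+)\ne D_2(E^+)$. For a continuous function $\mu$ between two positive constants, put
\[
P_\mu(y)=c_\mu\int_{-\infty}^y\frac1{\mu(z)}\exp\Big(-\int_0^z\frac{r\,dr}{2\mu(r)}\Big)dz,
\]
where $c_\mu$ is chosen so that $P_\mu(\infty)=1$. Then $(\mu P_\mu')'+\frac y2P_\mu'=0$ and $0<P_\mu'\le Ce^{-y^2/C}$, with $C$ depending only on the bounds on $\mu$. The map $(p,q)\mapsto(P_{D_1(p,q)},1-P_{D_2(p,q)})$ is thus continuous and compact on $C([-\infty,\infty];[0,1]^2)$. Let $(p,q)$ be a fixed point. It is smooth, joins $E^-$ to $E^+$, and satisfies $p'>0>q'$. With $\mu_i=D_i(p,q)$, integration gives the classical Boltzmann--Matano formulas \cite{Mat33}
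\begin{equation}\label{matano}
\mu_1(y)=-\frac1{2p'(y)}\int_{-\infty}^yzp'\,dz,\qquad \mu_2(y)=-\frac1{2q'(y)}\int_{-\infty}^yzq'\,dz,\qquad \int_\R zp'\,dz=\int_\R zq'\,dz=0.
\end{equation}
The functions $p'$ and $q'$ are linearly independent. Otherwise \eqref{matano} gives $\mu_1=\mu_2$, which is false near $+\infty$.

\medskip
\noindent\emph{Step 2: a second profile.} Let $\psi_0>0$ be smooth, equal to $p$ near $-\infty$ and to $1-p$ near $+\infty$. By linear independence there is $\psi\in C_c^\infty(\R)$ with
\[
\int_\R\psi p'=-\int_\R\psi_0,\qquad\int_\R\psi q'=0.
\]
For small $\gamma>0$ define
\[
\tilde p=p+\gamma(\psi_0+\psi p'),\qquad\tilde q=q+\gamma\psi q'.
\]
Fix $R$ so large that, for $|y|\ge R$, we have $\psi=0$, the function $\psi_0$ equals $p$ or $1-p$, and $D$ is constant near $(p(y),q(y))$. On these two half-lines, $\tilde p'=(1\pm\gamma)p'$ and $\tilde q'=q'$. Hence $\tilde p'>0>\tilde q'$ for small $\gamma$, and $(\tilde p,\tilde q)$ joins $E^-$ to $E^+$. Integration by parts gives $\int z\tilde p'=\int z\tilde q'=0$.

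Define $\tilde\mu=(\tilde\mu_1,\tilde\mu_2)$ from $(\tilde p,\tilde q)$ by \eqref{matano}. Then $\tilde\mu=\mu$ for $|y|\ge R$, and $\tilde\mu=\mu+O(\gamma)$ in $C^1$. Put
\[
A=\mu\circ p^{-1},\qquad\tilde A=\tilde\mu\circ\tilde p^{-1},\qquad g=q\circ p^{-1},\qquad\tilde g=\tilde q\circ\tilde p^{-1}.
\]
The maps $A$ and $\tilde A$ are constant near $0$ and near $1$. We extend them by these constants and view them as laws depending only on $N$. The function $(p,q)(x_1/\sqrt t)$ solves
\begin{equation}\label{tri}
N_t=\nabla\cdot(A_1(N)\nabla N),\qquad T_t=\nabla\cdot(A_2(N)\nabla T),
\end{equation}
and $(\tilde p,\tilde q)(x_1/\sqrt t)$ solves the same system with $\tilde A$.

Let $K$ and $\tilde K$ be the closed graphs of $g$ and $\tilde g$. Since $q'=g'(p)p'$, we have on bounded intervals
\[
\tilde q-g(\tilde p)=-\gamma g'(p)\psi_0+O(\gamma^2),
\]
and $g'<0$. Consequently there are constants $c,C>0$ such that, for small $\gamma$,
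\begin{equation}\label{gap}
2c\gamma\le\tilde g-g\le C\gamma,\qquad|\tilde A-A|\le C\gamma\qquad\text{on }p([-R-2,R+2]).
\end{equation}

\medskip
\noindent\emph{Step 3: one law for both profiles.} Let $\zeta$ be a smooth cut-off which equals $1$ on $p([-R-1,R+1])$ and is supported in $p((-R-2,R+2))$. Let $\chi$ be a smooth cut-off which equals $1$ near $0$ and is supported in $(-c,c)$. Set
\[
D^*=D+\zeta(N)\Big[\chi\Big(\frac{T-g(N)}\gamma\Big)(A(N)-D)+\chi\Big(\frac{T-\tilde g(N)}\gamma\Big)(\tilde A(N)-D)\Big].
\]
We have $A(N)=D(N,g(N))$. By \eqref{gap}, the differences $A-D$ and $\tilde A-D$ are $O(\gamma)$ on the supports of the cut-offs. Thus $|D^*-D|\le C\gamma$ and $|\nabla(D^*-D)|\le C$. So $D^*$ is a smooth law, and $D^*\to D$ in $C^\beta$ as $\gamma\to0$.

By \eqref{gap}, $D^*=(1-\zeta)D+\zeta A$ near $K$ and $D^*=(1-\zeta)D+\zeta\tilde A$ near $\tilde K$. Consider a point of $K\cup\tilde K$ with $N\notin p((-R-1,R+1))$. For small $\gamma$, the choice of $R$ shows that $D$, $A$ and $\tilde A$ equal the same constant near this point. Therefore $D^*=A$ on a neighborhood $\mathcal O_1$ of $K$, and $D^*=\tilde A$ on a neighborhood $\mathcal O_2$ of $\tilde K$.

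\medskip
\noindent\emph{Step 4: $D^*\in\mathcal N$.} Consider \eqref{planar} for $D^*$ with $\widehat D=A$ and $J=(-Y,Y)$. The bounds on its coefficients do not depend on $Y$. By \eqref{L1}, for large $Y$ every solution lies in $\mathcal O_1$ when $|x_1|\ge Y\sqrt t$. Its coefficients are then $A(N)$ everywhere, so it solves \eqref{tri}.

The system \eqref{tri} has at most one solution with given data. Indeed, let $N,\bar N$ solve the first equation, let $\Phi'=A_1$, and put $w=\int_0^t(\Phi(N)-\Phi(\bar N))$. Then $N-\bar N=\Delta w$. Testing with $w_te^{-|x|}$, as in Oleinik's uniqueness proof, gives
\[
\frac1{\sup A_1}\int w_t^2e^{-|x|}+\frac12\frac d{dt}\int|\nabla w|^2e^{-|x|}\le\int|w_t||\nabla w|e^{-|x|}.
\]
Gronwall's lemma yields $N=\bar N$, and the second equation is then linear.

Hence $W=(p,q)(x_1/\sqrt t)$, which takes values in $K\subset\mathcal O_1$. The same argument applies to $\tilde A$. By \eqref{gap} the points $(p,q)(0)$ and $(\tilde p,\tilde q)(0)$ differ, and we take disjoint neighborhoods of them as $\mathcal V_1$ and $\mathcal V_2$.
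\end{proof}

The next observation shows that $\beta=1$ must be excluded. Its proof weights the distance between two solutions by a convex function of one of them, a device familiar from harmonic maps \cite{JK79}.

\begin{proposition}\label{prop:unique}
Assume \eqref{H1}--\eqref{H3}, with $(d_1,d_2)=D(N,T)$, $\delta_0\le D_i\le\Lambda$, and $d_3,d_4$ constant. If the Lipschitz constant of $D$ is small enough in terms of $\delta_0$, $\Lambda$ and the bound in Lemma \ref{lem:exist}, then the weak solution is unique. In particular, $\mathcal N$ is not dense in the Lipschitz norm.
\end{proposition}

\begin{proof}
Let $L\in(0,1]$ bound the Lipschitz constant. For two solutions $Z,\bar Z$, put $z=W-\bar W$, $X=|\nabla z|$ and $Y=|z||\nabla\bar W|$. Test the equation for $z_i$ with $(1+L|\bar W|^2)z_i$ and the equation for $\bar W_i$ with $L\bar W_i|z|^2$. Adding gives
\[
\frac12\frac d{dt}\int_\Omega(1+L|\bar W|^2)|z|^2\le\int_\Omega\big(-\delta_0X^2-L\delta_0Y^2+CLXY+CL^2Y^2\big)+C'\|Z-\bar Z\|_2^2,
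\]
where $C$ depends only on $\Lambda$ and the bound on $W,\bar W$. For small $L$ the bracket is at most $-\delta_0X^2/2$. We add the energy estimates for $I-\bar I$ and $U-\bar U$, absorb the boundary term by \eqref{trace}, and apply Gronwall's lemma.
\end{proof}

\subsection{Contact Inhibition}\label{sec23}

We next show that $\mathcal N$ contains laws $D=(D_1(T),D_2(N))$ in which each cell type slows down the other. We need two linear estimates whose constants do not depend on $\inf a$. The first says that a slow layer along the margin seals it, and the second that a conducting layer leaks. Both are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:seal}
Let $u$ solve \eqref{lin} on $(0,t_0]$ with $f=0$ and $u(\cdot,0)=u_0=\one_{\{\phi>0\}}$. The domain is either $\R^n$, with $\phi=x_1$, or $\Omega$, with the Neumann condition and $h\sqrt{t_0}<\dist(\Gamma,S)$. Suppose that $a\le\Lambda$, and that $a\le\eps$ on the layer $\{|\phi|<h\sqrt t\}$. Then for all $x_0$ and $0<t\le r^2\le t_0$,
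\begin{equation}\label{seal}
\int(u-u_0)^2\exp\Big(\frac{\min\{|\phi|/\sqrt t,\,h\}^2}{4\eps}-\frac{|x-x_0|}r\Big)dx\le C(n,\Lambda)\,r^n.
\end{equation}
If $a=\eps$ on the layer, then $u-u_0\to0$ uniformly on $\{|\phi|\ge h\sqrt t/2\}$ as $\eps\to0$, at a rate depending only on $n$, $\Lambda$ and $h$.
\end{lemma}

\begin{lemma}\label{lem:leak}
Given $\lambda,\Lambda,b,Y>0$, there are $R>1$ and $c\in(0,1)$, depending only on these numbers and $n$, with the following property. Let $0\le u\le1$ solve \eqref{lin} in $B_R\times(0,1]$ with $f=0$, and let $u(x,0)=\one_{\{x_1>0\}}$ for $|x_1|>c$. Suppose that $a\le\Lambda$, and that $a\ge\lambda$ on $\{-b\sqrt t<x_1<2Y\sqrt t,\ t>c\}$. Then
\[
u(ye_1,1)\le1-c\qquad\text{for }0\le y\le Y.
\]
\end{lemma}

For $0<\sigma\le1$, let $a_\sigma(y)=1$ for $y<0$ and $a_\sigma(y)=\sigma$ for $y>0$. The solution of $u_t=\nabla\cdot(a_\sigma(x_1)\nabla u)$ with data $\one_{\{x_1<0\}}$ is $Q_\sigma(x_1/\sqrt t)$, where
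\begin{equation}\label{Q}
Q_\sigma(y)=\begin{cases}1-(1-\tau)\erfc(-y/2),&y\le0,\\ \tau\erfc\big(y/(2\sqrt\sigma)\big),&y\ge0,\end{cases}\qquad\tau=\frac1{1+\sqrt\sigma}.
\end{equation}
The density at the margin is thus $\tau$ if the normal tissue stays packed and reduces the tumor diffusivity to $\sigma$. It is $1/2$ if the tumor moves freely. We let the normal cells stop at a tumor density between these two values.

\begin{theorem}\label{thm:contact}
Let $0<\lambda\le\Lambda$, $0<\sigma<1$ and $\frac12<\theta_0<\theta<\tau$. There are $\eta_0,\eps_0>0$, depending only on these numbers and $n$, and $\theta_*=\theta_*(n,\lambda,\Lambda)<1$, with the following property.

Let $D=(D_1(T),D_2(N))\in\mathcal D$. Suppose that on $[0,1]$ the function $D_2$ is non-increasing and $L$-Lipschitz, $L\ge1$, with $D_2(0)=1$ and $D_2(1)=\sigma$. Suppose that
\[
D_1\le\Lambda,\qquad D_1\ge\lambda\ \text{ on }[0,\theta_0],\qquad D_1\le\frac{\eps_0}{1+\log L}\ \text{ on }[\theta,\infty),
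\]
and that one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $D_2(1-\eta_0)\ge1-\eta_0$;
\item $D_2(N)\ge1-N$ on $[0,1]$, and $\theta_0\ge\theta_*$.
\end{enumerate}
Then $D\in\mathcal N$, with $\mathcal V_1=\{T>\theta\}$ and $\mathcal V_2=\{T<\theta_0\}$.
\end{theorem}

For example, case (a) applies, for all large integers $\ell$, to the decreasing rational laws
\[
D_1(T)=\frac1\ell+\frac1{1+(3T/2)^\ell},\qquad D_2(N)=\frac{1+N^\ell}{1+17N^\ell}.
\]
Here $\sigma=\frac19$, $\tau=\frac34$, $\theta_0=\frac23$, $\theta=\frac7{10}$, $\lambda=\frac12$, $\Lambda=2$ and $L=16\ell$. For small $\sigma$, case (b) allows $D_2=\sigma+(1-\sigma)(1-N)_+$, a non-degenerate form of the tumor diffusivity in \cite{GG96}.

\begin{proof}
\emph{The enclosed margin.} Put $\eps=\eps_0/(1+\log L)$ and choose $h>0$ with $Q_\sigma(h)>\theta$. Take
\[
\widehat D=(\min\{D_1,\eps\},D_2),\qquad J=(-h,h),\qquad\mathcal O=\mathcal V=\{T>\theta\}.
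\]
Let $(N,T)$ solve \eqref{planar}. If $\eps_0^{1/4}\le h$, then \eqref{seal} gives, for $t\le1$,
\[
\int_{|x_1|\ge\eps_0^{1/4}}|D_2(N)-a_\sigma(x_1)|^2e^{-|x|}dx\le CL^2(eL)^{-1/(4\sqrt{\eps_0})}.
\]
The right side tends to zero as $\eps_0\to0$, uniformly in $L\ge1$. Also $\sigma\le D_2(N)\le1$. By \eqref{L3}, along any sequence of such laws and solutions with $\eps_0\to0$, we have $T(x,1)\to Q_\sigma(x_1)$ locally uniformly. Using translation invariance, we conclude that for small $\eps_0$ every solution has $T(x,1)>\theta$ when $|x_1|\le h$.

\medskip
\noindent\emph{The spreading margin.} Take
\[
\widehat D=(\max\{D_1,\lambda\},D_2),\qquad J=(-b,2Y),\qquad\mathcal O=\mathcal V=\{T<\theta_0\},
\]
with $b,Y$ to be chosen. Let $(N,T)$ solve \eqref{planar}. Lemma \ref{lem:leak}, applied after translation and scaling, gives $N\le1-c$ on $\{0\le x_1\le Y\sqrt t\}$. By \eqref{L2},
\begin{equation}\label{loose}
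N\le1-c\quad\text{on }\{x_1\le Y\sqrt t\},\qquad c=c(n,\lambda,\Lambda,b,Y).
\end{equation}

In case (a), choose $b>0$ and $\theta_1$ with $Q_1(-b)<\theta_1<\theta_0$. By \eqref{L3} there is $Y$ with the following property: if $\sigma\le a\le1$, and $a\ge1-1/Y$ on $\{x_1\le Y\sqrt t\}$, then the solution of \eqref{lin} with $f=0$ and data $\one_{\{x_1<0\}}$ is at most $\theta_1$ at $(-be_1,1)$. By translation, scaling and \eqref{L2}, it is at most $\theta_1$ on $\{x_1\ge-b\sqrt t\}$. With $\eta_0=\min\{c,1/Y\}$, the bound \eqref{loose} shows that this applies to $T$.

In case (b), take $b=1$ and $Y=\frac12$. By \eqref{loose}, $D_2(N)\ge c$ on $\{x_1\le\sqrt t/2\}$. We now repeat the proof of \eqref{loose} for $T$, reflected in $\{x_1=0\}$, with $(\lambda,\Lambda,b,Y)$ replaced by $(c,1,\frac12,1)$. This gives $T\le1-c'$ on $\{x_1\ge-\sqrt t\}$, where $c'=c'(n,\lambda,\Lambda)$. We take $\theta_*=1-c'/2$.
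\end{proof}

\section{The Outcome of the Drug Treatment}\label{sec3}

In this section we show that the two margins can lead to opposite results of the same treatment. We fix $\frac12<\theta_0<\theta<1$ and use non-increasing Lipschitz laws with plateaus:
\begin{equation}\label{plateau}
\begin{aligned}
d_1&=D_1(T),&&D_1=1\ \text{ on }[0,\theta_0],&&D_1=\eps\ \text{ on }[\theta,\infty),\\
d_2&=D_2(N),&&D_2=1\ \text{ on }[0,1-2\eta],&&D_2=\sigma\ \text{ on }[1-\eta,\infty).
\end{aligned}
\end{equation}
They may be taken smooth. Let $U^*$ be the steady drug concentration under maximal injection, and $m$ the corresponding kill rate:
\[
d_4\Delta U^*=k_2U^*\ \text{ in }\Omega,\qquad d_4\nabla_\nu U^*=\mathcal A_0\ \text{ on }S,\qquad m=a_2(1-e^{-U^*}).
\]
Let $\lambda_1$ be the principal Neumann eigenvalue of $-\Delta+m$. Let $I^*$ be the positive zero of $r_3I(1-b_3I)+s-(k_1+a_1)I$, and let $K_\Omega$ be the maximum of the Neumann heat kernel of $\Omega$ at time $1$. We assume the following.

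\begin{enumerate}[label=(\textbf{H\arabic*}),ref=\textbf{H\arabic*}]
\setcounter{enumi}{4}
\item\label{H5} The margin $\Gamma$ is $C^2$, and $N_0=\one_{\Omega\setminus\omega}$, $T_0=\one_\omega$, $U_0=0$. The coefficients $d_3,d_4$ are constant, $b_1=b_2=1$, and $a_0+\delta<1$.
\item\label{H6} We have
\[
\lambda_1>r_2,\qquad c_3+\max_{\overline\omega}m<r_2(1-\theta),\qquad c_2I^*>r_2,\qquad K_\Omega e^{3r_2}|\omega|\le\tfrac12.
\]
\end{enumerate}

In words, the drug would defeat a freely moving tumor, little of it reaches $\omega$, the immune system can clear a very small tumor, and $\omega$ is small.

These conditions can be met in every $\Omega$. Fix $\omega$ with $K_\Omega e^3|\omega|\le\frac12$. By the mean value formula for $d_4\Delta-k_2$, we can take $k_2/d_4$ so large that $\max_{\overline\omega}U^*\le\frac{1-\theta}4\langle U^*\rangle$, where $\langle\cdot\rangle$ is the mean over $\Omega$. As $\mathcal A_0\to0$ we have $\lambda_1\sim a_2\langle U^*\rangle$. It then suffices to take $\mathcal A_0$ small, $r_2=\lambda_1/2$, $c_3$ small and $c_2$ large.

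\medskip
The parameters $c_1$, $c_4$ and $a_3$ do not occur in \eqref{H6}. We regard all the others as fixed.

\begin{theorem}\label{thm:fate}
Assume \eqref{H1}--\eqref{H6} and \eqref{plateau}. Choose, in this order, $\sigma$ sufficiently small, $c_1$ sufficiently large, $\eta$ sufficiently small and $\eps$ sufficiently small. Let $a_3+c_4\le r_1\eta/2$. Then there is $t_1>0$ such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $v\equiv0$, every global weak solution satisfies $\inf_{\Omega\times[1,\infty)}T>0$.
\item For every admissible $v$ there is a global weak solution with $T\ge\theta$ on $\overline\omega\times(0,\infty)$.
\item For every admissible $v$ which equals $\mathcal A_0$ on $S\times(0,t_1)$, there is a global weak solution for which $\|T(t)\|_{L^\infty(\Omega)}\to0$ exponentially as $t\to\infty$.
\end{enumerate}
\end{theorem}

We first fix some constants. The remarks here and the next lemma hold for any $d_1$ satisfying \eqref{H1}. By comparison, $N,T\le1$, $U\le U^*$ and $I\le\bar I$, where $\bar I$ is the bound from Lemma \ref{lem:exist}. With $M=c_2\bar I+c_3+a_2$,
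\begin{equation}\label{crude}
r_1N(1-\tfrac\eta2-N)\le F_1\le r_1N(1-N),\qquad-MT\le F_2\le r_2T.
\end{equation}
By \eqref{H6} there are $\theta'\in(\theta,1)$, $\mu>0$ and $\phi_0>0$ such that
\begin{equation}\label{mu}
r_2(1-\theta')-c_3-m\ge3\mu\quad\text{on }\{\phi\le\phi_0\}.
\end{equation}
We take $\phi_0$ so small that $\{|\phi|\le2\phi_0\}\subset\Omega$ and $\phi$ is $C^2$ there. Put
\[
\iota=\frac\mu{c_2},\qquad z_0=1+\frac\pi{\sqrt\mu},\qquad g_0=\frac14e^{-M}\erfc(z_0/2),\qquad t_2=1+\frac1\mu\log\frac{\theta'}{g_0},
\]
and choose $t'\in(0,\frac12]$ with $2t'c_2\bar Ie^{r_2t_2}\le(\theta'-\theta)/2$. None of these constants depends on $\sigma$, $c_1$, $\eta$ or $\eps$.

\begin{lemma}\label{lem:immune}
There is $c_\sigma\in(0,\frac12)$, independent of $c_1$, $\eta$ and $d_1$, such that the following holds when $c_1$ is large in terms of $\sigma$. If $T(\cdot,t_0)\ge\frac12$ on $\omega$, then
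\[
T\ge c_\sigma\ \text{ on }\Omega\times[t_0+t',t_0+3],\qquad I\le\iota\ \text{ on }\Omega\times[t_0+2t',t_0+3].
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{crude} and \eqref{L1}, since $\sigma\le d_2\le1$. Where it holds, $F_3\le C_0-c_1c_\sigma I$ with $C_0=(r_3+\rho)\bar I+s$. It suffices to take $c_1$ so large that $C_0/(c_1c_\sigma)+\bar Ie^{-c_1c_\sigma t'}\le\iota$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fate}(i)]
Here $U=0$, and Lemma \ref{lem:immune} gives $T\ge c_\sigma$ and $I\le\iota$ at $t=1$. Where $T<c_\sigma$, \eqref{mu} gives $F_2\ge-c_2(I-\iota)_+$. Where $I>\iota$, we have $F_3\le c_1\bar I(c_\sigma-T)_+$. Gronwall's lemma for $\|(c_\sigma-T)_+\|_2^2+\|(I-\iota)_+\|_2^2$ shows that both bounds persist.
\end{proof}

\subsection{The tumor which persists}

\begin{proof}[Proof of Theorem \ref{thm:fate}(ii)]
Let $h>0$ be small in terms of $\sigma$, with $h\le\sigma$ and $h_2:=h\sqrt{t_2}\le\sqrt\sigma$. Replace $d_1$ by $\eps$ on
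\[
\mathcal G=\big\{\phi<h\sqrt{\min\{t,t_2\}}\big\},
\]
and take a solution of the changed problem. It suffices to prove that $T\ge\theta$ on $\mathcal G$, since then $D_1(T)=\eps$ there.

For $0<\phi_1<\phi_2\le\phi_0$, put $k=\pi/(2(\phi_2-\phi_1))$. Let $\Psi_{\phi_1,\phi_2}$ equal $1$ for $\phi\le\phi_1$, equal $0$ for $\phi\ge\phi_2$, and equal $\cos^2(k(\phi-\phi_1))$ in between. This function is $C^{1,1}$. By Young's inequality, both $w=\Psi_{\phi_1,\phi_2}$ and $w=1-\Psi_{\phi_1,\phi_2}$ satisfy
\begin{equation}\label{ramp}
\Delta w\ge-(2k^2+C_\Gamma)w,\qquad C_\Gamma=\tfrac12\max_{|\phi|\le\phi_0}|\Delta\phi|^2.
\end{equation}

\noindent\emph{Step 1: the normal tissue stays packed.} Let $u$ solve the equation for $N$, with the same coefficient and data, but without reaction. By \eqref{crude}, $N\le e^{r_1t}u$ and $(1-\frac\eta2-N)_+\le1-u$. For small $\eps$, Lemma \ref{lem:seal} therefore gives
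\[
N\ge1-\eta\ \text{ on }\{\phi\ge h\sqrt t/2\},\qquad N\le\tfrac12\ \text{ on }\{\phi\le-h\sqrt t/2\}\qquad(t\le t_2).
\]
For $t\ge t_2$, the function $(1-\eta)(1-\Psi_{h_2/2,h_2})$ varies only where the coefficient is $\eps$. By \eqref{crude} and \eqref{ramp} it is a subsolution for small $\eps$, and it lies below $N$ at $t_2$. Hence $N\ge1-\eta$ on $\{\phi\ge h_2\}$ for all $t\ge t_2$. So the coefficient $a=D_2(N)$ satisfies
\begin{equation}\label{coef}
a=\sigma\ \text{ on }\{\phi\ge\sqrt\sigma\}\text{ for all }t,\qquad a=a_\sigma(\phi)\ \text{ on }\{|\phi|\ge h\sqrt t,\ t\le t_2\}.
\end{equation}

\noindent\emph{Step 2: a linear estimate.} Let $V$ solve $V_t=\nabla\cdot(a\nabla V)$ with the Neumann condition and data $\one_\omega$. Let $\hat\phi$ be a smooth non-decreasing function of $\phi$ which equals $\phi$ for $|\phi|\le\phi_0$ and is constant for $\pm\phi\ge2\phi_0$. Put $P=Q_\sigma(\hat\phi/\sqrt t)$. We claim that, if $h$ is small,
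\begin{equation}\label{VP}
V\ge P-C_1\sqrt\sigma\quad\text{on }\{\phi\le\phi_0\}\times(0,t_2],
\end{equation}
with $C_1$ independent of $\sigma$.

The flux $j=a_\sigma Q_\sigma'=-\tau\sqrt{\sigma/\pi}\,e^{-y^2/(4a_\sigma)}$ is Lipschitz. It satisfies $j'=-yQ_\sigma'/2$ and $|j|+|yj'|\le C\sqrt\sigma$. With $y=\hat\phi/\sqrt t$,
\[
P_t-\nabla\cdot(a_\sigma(\phi)\nabla P)=t^{-1}j'(y)(1-|\nabla\hat\phi|^2)-t^{-1/2}j(y)\Delta\hat\phi\le C\sqrt{\sigma/t},
\]
because the first term vanishes unless $|y|\ge\phi_0/\sqrt t$. Thus $z=P-V-2C\sqrt{\sigma t}$ has zero initial data and satisfies
\[
z_t\le\nabla\cdot(a\nabla z+B),\qquad B=(a_\sigma(\phi)-a)\nabla P,\qquad|B|\le C_\sigma t^{-1/2}\one_{\{|\phi|<h\sqrt t\}}.
\]
Fix $x_0$ with $\phi(x_0)\le\phi_0$ and $r^2\le t_2$, and let $w=e^{-|x-x_0|/r}$. By the coarea formula, $\int_{|\phi|<h\sqrt t}w\le Ch\sqrt t\,r^{n-1}$. Testing with $z_+w$ gives
\[
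\int_\Omega z_+(\cdot,r^2)^2\,w\le C_\sigma\int_0^{r^2}\!\!\int_\Omega|B|^2w\le C_\sigma hr^n.
\]
By \eqref{L1}, $z(\cdot,r^2)$ is H\"older continuous at scale $r$ near $x_0$, with a bound independent of $h$, $r$ and $x_0$. Hence $z(x_0,r^2)\le\sqrt\sigma$ for small $h$, which proves \eqref{VP}.

By \eqref{Q} and $h\le\sigma$, we have $Q_\sigma(h)\ge1-2\sqrt\sigma$. For small $\sigma$, \eqref{VP} therefore gives
\begin{equation}\label{V}
1-V\le(C_1+2)\sqrt\sigma\ \text{ on }\mathcal G\cap\{t\le t_2\},\qquad T(\cdot,1)\ge e^{-M}V(\cdot,1)\ge g_0\ \text{ on }\{\phi\le z_0\sqrt\sigma\}.
\end{equation}

\noindent\emph{Step 3: the tumor stays dense.} Suppose that $I\le\iota$ on $\Omega\times[2t',t_3]$. By Lemma \ref{lem:immune} this holds for $t_3=3$. For $t\le t_3$ we then have
\[
F_2\ge f(x,T)-c_2\bar I\,\one_{\{t<2t'\}},\qquad f(x,T)=T\big(r_2(1-T)-c_3-m-\mu\big).
\]
Let $\Psi=\Psi_{\sqrt\sigma,\,z_0\sqrt\sigma}$. By \eqref{ramp} and \eqref{coef}, $\nabla\cdot(a\nabla\Psi)=\sigma\Delta\Psi\ge-\mu\Psi$ for small $\sigma$. If $0<g(t)\le\theta'$ and $g'\le\mu g$, then \eqref{mu} gives
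\[
(g\Psi)_t-\nabla\cdot(a\nabla(g\Psi))\le2\mu g\Psi\le f(x,g\Psi).
\]
First take $g\equiv\theta'$. Since $\partial_Tf\le r_2$ and $\theta'\Psi-T_0\le1-\one_\omega$, comparison gives
\[
\theta'\Psi-T\le e^{r_2t}\big(1-V+2t'c_2\bar I\big)\qquad(t\le t_3).
\]
On $\mathcal G$ we have $\Psi=1$. By \eqref{V} and the choice of $t'$, we get $T\ge\theta$ on $\mathcal G$ for $t\le\min\{t_2,t_3\}$, provided $\sigma$ is small.

Next take $g=\min\{\theta',g_0e^{\mu(t-1)}\}$ for $t\ge1$. By \eqref{V}, $T\ge g\Psi$ on $[1,t_3]$. Thus $T\ge\theta'$ on $\mathcal G$ for $t_2\le t\le t_3$.

We have shown that $T\ge\theta$ on $\mathcal G\cap\{t\le t_3\}$. Lemma \ref{lem:immune}, applied for each $t_0\in[0,t_3]$, now gives $I\le\iota$ up to time $t_3+3$. Induction completes the proof.
\end{proof}

\subsection{The tumor which is cured}

\begin{proof}[Proof of Theorem \ref{thm:fate}(iii)]
The time $t_1>3$ is specified in Step 3. It does not depend on $\eta$, $\eps$, $a_3$ or $c_4$.

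\medskip
\noindent\emph{Step 1: the tumor moves freely.} Choose $b,\gamma>0$ with $Q_1(-b)+3\gamma<\theta_0$. By \eqref{L1} there is $Y=Y(\sigma)$ such that any solution of \eqref{lin} with $f=0$, $\sigma\le a\le1$ and values in $[0,1]$ is at most $\gamma$ at $(x,t)$ if it vanishes initially on $B_{Y\sqrt t}(x)$. Let $t_*\in(0,1]$ be small in terms of $\sigma$ and the fixed data, with $2Y\sqrt{t_*}\le\phi_0$. Replace $d_1$ by $1$ on
\[
\mathcal G'=\{\phi>-b\sqrt t,\ t<t_*\},
\]
and take a solution of the changed problem. Let $u$ and $V$ solve the equations for $N$ and $T$, with the same coefficients and data, but without reaction.

Rescale around any $\xi\in\Gamma$ by the factor $\sqrt t$, where $t\le t_*$. For small $t_*$ the rescaled $\phi$ is uniformly close to $x_1$ on $B_R$, so Lemma \ref{lem:leak} applies to $u$ with parameters $(1,1,b/2,Y)$. Together with \eqref{L2}, it gives
\[
u\le1-c\quad\text{on }\{\phi\le Y\sqrt t,\ t\le t_*\}.
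\]
Outside $\overline\omega$, the function $u$ solves the heat equation for $t<t_*$, and $u\le1-c$ on $\Gamma$. Compare $1-u$ with the solution of the heat equation which has zero initial data, the value $c$ on $\Gamma$ and zero flux on $S$. This gives $u(\cdot,t_*)\le1-c'$ in $\Omega$. The constants $0<c'\le c$ do not depend on $\eta$ or $\eps$.

By \eqref{crude}, $1-N\ge e^{-r_1t}(1-u)$. If $2\eta\le c'e^{-r_1t_1}$, it follows that
\begin{equation}\label{free}
D_2(N)=1\quad\text{on }\{\phi\le Y\sqrt t,\ t\le t_*\}\ \text{ and on }\ \Omega\times[t_*,t_1].
\end{equation}
Let $V_0$ solve the heat equation on $\R^n$ with data $\one_\omega$. For $t\le t_*$ we have $V\le\gamma$ on $\{\phi=Y\sqrt t\}$, so $V\le V_0+\gamma$ on $\{\phi\le Y\sqrt t\}$. Moreover $V_0-Q_1(\phi/\sqrt t)\to0$ uniformly as $t\to0$. For small $t_*$ we obtain $V\le Q_1(-b)+2\gamma$ on $\{\phi=-b\sqrt t\}$, and hence on $\mathcal G'$. Therefore $T\le e^{r_2t_*}V<\theta_0$ on $\mathcal G'$. So $D_1(T)=1$ there, and we have a solution of the original problem.

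\medskip
\noindent\emph{Step 2: the drug acts.} By \eqref{free} and \eqref{H6}, $T\le K_\Omega e^{3r_2}|\omega|\le\frac12$ for $2\le t\le3$. Thus $d_1=1$ on this interval. Since $F_1\ge-r_1N$, the positivity of the heat kernel gives $N(\cdot,3)\ge n_0>0$, where $n_0$ depends only on $\Omega$, $\omega$ and $r_1$.

Let $\eta\le1-a_0-\delta$. By \eqref{crude} and comparison with a logistic equation, there is $t_4\ge3$, independent of $\eta$ and $\eps$, such that $N\ge a_0+\delta$ for $t\ge t_4$. Then $H(N-a_0)=1$, and
\[
U\ge U^*-\|U^*\|_\infty e^{-k_2(t-t_4)},\qquad T_t\le\Delta T+\big(r_2-m+a_2\|U^*\|_\infty e^{-k_2(t-t_4)}\big)T
\]
for $t_4\le t\le t_1$. Comparison with the principal eigenfunction gives
\begin{equation}\label{decay}
T\le C_2e^{-(\lambda_1-r_2)(t-t_4)}\qquad(t_4\le t\le t_1),
\end{equation}
where $C_2$ depends only on the fixed data.

\medskip
\noindent\emph{Step 3: the immune system clears the rest.} Fix $I_1\in(r_2/c_2,I^*)$. There is $\vartheta>0$ such that
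\[
r_3I(1-b_3I)+s-(k_1+a_1+\vartheta)I\ge\vartheta\quad\text{for }0\le I\le I_1.
\]
Choose $t_5\ge t_4$ so that the right side of \eqref{decay} is at most $\vartheta/c_1$ at $t_5$, and define $t_1=t_5+I_1/\vartheta$. On $[t_5,t_1]$ we have $c_1T\le\vartheta$, hence $I\ge\vartheta(t-t_5)$. At time $t_1$ we therefore have $T\le\vartheta/c_1$ and $I\ge I_1$.

These two bounds persist, whatever the later injection is. Indeed, $F_2\le c_2(I_1-I)_+$, and $F_3\ge-c_1I_1(T-\vartheta/c_1)_+$ where $I<I_1$, so Gronwall's lemma applies as in part (i). Thus $F_2\le-(c_2I_1-r_2)T$ for $t\ge t_1$, and $T$ decays exponentially.
\end{proof}

\section{Conclusion}\label{sec4}

When the motilities of normal and tumor cells depend on both densities, a sharp tumor margin need not determine its own evolution, although the system is diagonal and uniformly parabolic. This happens for an open and dense set of laws in $C^\beta$, $\beta<1$, and for explicit laws of contact inhibition. In the regime of Theorem \ref{thm:fate}, it decides whether the treatment succeeds. The solution map of \cite{MTY24} is then multivalued, and for late terminal times so is the tumor mass in their cost functional.

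The effect is also visible with smooth data. For smooth laws and $v\equiv\mathcal A_0$, the states of the two solutions at a small positive time are smooth in $\Omega$ and arbitrarily close in every $L^p$, $p<\infty$, yet only one of them is cured. A dosage problem for such laws therefore needs information about the fine structure of the margin. The parameters in Theorem \ref{thm:fate} were chosen for the proof and are not fitted to clinical data. It remains open to describe exactly which monotone laws give non-uniqueness.

\appendix
\section{Proofs of Lemmas \ref{lem:seal} and \ref{lem:leak}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:seal}]
We use an exponential weight as in \cite{Aro67}. Put $p=1-u$, $y=\phi/\sqrt t$, and
\[
\Theta(y)=\frac{\min\{y_+,h\}^2}{4\eps},\qquad w=\exp\Big(\Theta(y)-\frac{|x-x_0|}r\Big).
\]
Testing with $pw$ gives
\[
\frac d{dt}\int p^2w\le\int p^2\Big(w_t+\frac{a|\nabla w|^2}{2w}\Big)\le\int p^2w\Big(-\frac{y\Theta'}{2t}+\frac{a\Theta'^2}t+\frac\Lambda{r^2}\Big)\le\frac\Lambda{r^2}\int p^2w.
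\]
The last step uses that $a\le\eps$ and $\Theta'=y/(2\eps)$ wherever $\Theta'\ne0$. Since $\Theta$ is bounded and vanishes where $p(\cdot,0)\ne0$, we get $\int p^2w\le Cr^n$ for $t\le r^2$. The same argument for $u$ and $-\phi$ completes the proof of \eqref{seal}.

Now let $a=\eps$ on the layer, with $\sqrt\eps\le h/5$, and let $|\phi(x_0)|=hr/2$. The cylinder $B_{\sqrt\eps\,r}(x_0)\times(r^2/2,r^2]$ lies in $\{h/4<|y|<h\}$. There $u_0$ is constant and $u_t=\eps\Delta u$. The mean value inequality and \eqref{seal} give
\[
|u-u_0|^2(x_0,r^2)\le C\eps^{-n/2}e^{-h^2/(64\eps)}.
\]
By \eqref{L2}, this bound extends to $\{|\phi|\ge h\sqrt t/2\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:leak}]
The idea is that if $u$ were almost $1$ in the conducting layer, then mass would have entered $\{x_1<0\}$ with almost no flux to carry it.

Let $R\ge1+2b+4Y$ and $0<\ell\le b/16$ be chosen below. Put $t_\ell=(4\ell/b)^2$ and require $c\le\min\{\ell,t_\ell/2\}$. The constants $C$ and $c_0$ depend only on $n,\Lambda,b$, while $C'$ may also depend on $\lambda,Y,R,\ell$.

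Let $\chi(z)=\min\{1,(1+z)_+\}$. Let $\psi$ be a cut-off which equals $1$ on $B_{R/4}$, vanishes outside $B_{R/2}$, and satisfies $|\nabla\psi|\le C/R$. Testing with $(u-\chi(x_1))\psi^2$ gives
\begin{equation}\label{energy}
\int_0^1\!\!\int a|\nabla u|^2\psi^2\le CR^{n-1}.
\end{equation}

Fix $y\in[0,Y]$ and put $\gamma=1-u(ye_1,1)$. The set
\[
K=\{|x|\le R/2,\ -b\sqrt t/2\le x_1\le0,\ t_\ell\le t\le\tfrac12\}
\]
is a compact subset of $\{|x|<R,\ -b\sqrt t<x_1<2Y\sqrt t,\ t>t_\ell/2\}$, where $\lambda\le a\le\Lambda$. The time slices of the latter set are convex and increase with $t$. A Harnack chain ending at $(ye_1,1)$ therefore bounds $1-u$ by $C'\gamma$ on a fixed neighborhood of $K$. With Caccioppoli's inequality, we obtain
\begin{equation}\label{harnack}
\sup_K(1-u)+\|\nabla u\|_{L^2(K)}\le C'\gamma.
\end{equation}

Let $\zeta=1-\chi(1+x_1/\ell)$, which equals $1$ for $x_1\le-2\ell$ and $0$ for $x_1\ge-\ell$. Since $\zeta u(\cdot,0)=0$,
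\[
\int u(\cdot,\tfrac12)\,\zeta\psi^2=-\int_0^{1/2}\!\!\int a\nabla u\cdot\big(2\zeta\psi\nabla\psi+\psi^2\nabla\zeta\big).
\]
Restricting the left side to $\{|x|\le R/4,\ -b/4\le x_1\le-b/8\}$ and using \eqref{harnack}, we see that it is at least $c_0R^{n-1}-C'\gamma$.

On the right side, the term with $\nabla\psi$ is at most $CR^{n-3/2}$ by \eqref{energy}. The part of the term with $\nabla\zeta$ where $t\le t_\ell$ is at most
\[
CR^{(n-1)/2}\big(t_\ell R^{n-1}/\ell\big)^{1/2}\le C\sqrt\ell\,R^{n-1}.
\]
The remaining part is supported in $K$, and is at most $C'\gamma$ by \eqref{harnack}. Hence
\[
c_0R^{n-1}\le C\big(R^{-1/2}+\sqrt\ell\big)R^{n-1}+C'\gamma.
\]
We fix $R$ large and $\ell$ small so that the first term on the right is at most half the left side. This gives a positive lower bound for $\gamma$ which does not depend on $c$, and we take $c$ below this bound.
\end{proof}

\end{document}
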